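# Reading independence off a rule base: the cost of unblocking inheritance

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak possibilistic independence has been proposed as a cure for blocked property inheritance: assertions are read off the graph of a default rule base and added to it. We ask whether this can be continued until every independence displayed by the graph holds, and how many assertions it takes. For consistent bases of rules between literals on n atoms, with independence read by d-separation and cycles allowed, it always can. At most n(n+1)/2 assertions on arbitrary formulas suffice, and order n² are needed in the worst case. If antecedents may contain two literals, deciding whether it can be done is NEXPTIME-complete, even for acyclic bases, and 2^Ω(n) assertions may be needed. If the directions of the arrows are ignored, even rules between literals may need 2^Ω(n) assertions. The size lower bounds concern the number of plausibility levels, so they apply to every method that ranks interpretations and delivers these independences.

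## 0 INTRODUCTION

A default conclusion should survive irrelevant information. Birds have legs, and learning that a bird is a penguin should not make us doubt it. Inference from the least specific possibility distribution fails this test: penguins are exceptional as regards flying, so they do not inherit legs either.

Dubois, Fariñas del Cerro, Herzig and Prade (1994) proposed a remedy. One draws the graph of the rules, observes that *bird* separates *penguin* from *legs*, and adds a weak independence assertion to that effect. They warn that too many assertions may create inconsistency, and that the graphs must be allowed to have cycles. They leave the general method for future work.

In this paper we ask what happens when the remedy is carried to the end. *Can a rule base be supplemented until no inheritance displayed by its graph is blocked, and at what cost?* For rules between literals the answer is yes, at a quadratic cost. This depends both on the form of the rules and on the arrows. With two literals in an antecedent the problem becomes NEXPTIME-complete and the worst-case cost exponential. With undirected separation the worst-case cost is exponential already for rules between literals.

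Throughout, n is the number of atoms, and A, B, C, D, E are propositional formulas. Conjunctions of literals are assumed consistent, and True is the empty conjunction. A truth assignment to some atoms is identified with the conjunction describing it.

## 1 INDEPENDENCE AND INHERITANCE

### 1.1 Independence as Additional Rules

Dubois et al. (1994) call C weakly independent of A in context B when N(C|B) > 0 and N(C|A∧B) > 0, where N is a necessity measure. Such an assertion amounts to two rules, so the usual ranking procedure still applies (Pearl 1990, Benferhat, Dubois and Prade 1992). Axiomatic aspects are pursued in (Dubois et al. 1997).

Benferhat, Dubois and Prade (1996) develop the method. They assume independence with respect to symbols foreign to the base and to situations that are normal for it. They also introduce the implication form of weak independence used below.

### 1.2 Independence from a Factorization

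Another approach builds independence into a numerical ranking in the sense of Spohn (1988). Goldszmidt and Pearl (1996) require the ranking to decompose along an acyclic rule graph, as a Bayesian network does. Lexicographic closure (Lehmann 1995) and c-representations (Kern-Isberner 2001) add up penalties for violated rules. Their independence properties are studied under the name of conditional syntax splitting (Heyninck et al. 2023). These methods may produce exponentially many levels, which does not by itself show that so many are necessary.

Our positive results use these familiar additive constructions, and the consistency condition of Section 3 is essentially Pearl's (1988, Chapter 10) criterion for inheritance networks. The long sequences of single-atom changes in Sections 4 and 5 are modelled on flipping sequences in CP-nets (Boutilier et al. 2004). Related hardness results concern cyclic CP-nets (Goldsmith et al. 2008) and probabilistic languages with summation over a prescribed graph (Bläser et al. 2025). We know of no earlier bounds for the question asked here.

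## 2 RANKINGS AND RULE GRAPHS

### 2.1 Rules

Only the ordering of interpretations matters. We therefore encode a strictly positive possibility distribution by a *ranking* κ, which gives each interpretation a nonnegative integer, with minimum 0. Lower ranks are more possible. The values taken by κ are its *levels*.

Let κ(A) be the least rank of an interpretation satisfying A, or ∞ if there is none. The interpretations of A with that rank are *best for A*. The rule A ⇝ C holds when κ(A∧C) < κ(A∧¬C). This means that N(C|A) > 0, or that all interpretations best for A satisfy C. An interpretation *violates* the rule if it satisfies A∧¬C.

A set of rules is *consistent* if some ranking, called a *model*, satisfies them all. The pointwise minimum of two models is a model. Hence there is a *least model*, which encodes the least specific distribution.

**Facts.**

1. If B ⇝ D, then B and B∧D have the same best interpretations.
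2. If A ⇝ B, then κ(A) ≥ κ(B). In case of equality, every interpretation best for A is best for B. So the inequality is strict if moreover A ⇝ C and B ⇝ ¬C for some C.
3. If κ(B) < κ(A), then B ⇝ ¬A.
4. In a least model, an interpretation of rank j > 0 violates a rule whose antecedent has rank j−1.

Facts 1 to 3 are immediate. Fact 4 holds because otherwise the rank of that interpretation could be lowered by one. It implies that the least model of r rules has at most r+1 levels.

### 2.2 Reading on the Graph

A *base* K is a finite set of rules B ⇝ c, where c is a literal and B is a conjunction of at most two literals not involving the atom of c. The base is *simple* if each antecedent is a literal or True.

The graph G(K) has the atoms as nodes. It has an arrow from each atom of an antecedent to the atom of the corresponding consequent. Dubois et al. (1994) draw literals as nodes and do not fix a separation criterion. We use the standard Bayesian one, which also makes sense with cycles (Spirtes 1995).

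A path may follow arrows in either direction. An inner node is a *collider* if both arrows of the path point to it. A set S *d-separates* two sets of nodes if every path between them has a non-collider in S, or a collider that is outside S and has no descendant in S.

In an acyclic graph, the parents of a node d-separate it from its other non-descendants. Its *blanket*, consisting of its parents, its children and their other parents, d-separates it from all remaining nodes.

**(Def R)** A ranking *respects* a graph if

  B ⇝ c implies A∧B ⇝ c

whenever c is a literal, A and B are conjunctions of literals, their three sets of atoms are disjoint, and the atoms of B d-separate the atom of c from those of A.

Thus an accepted literal must be weakly independent of whatever the graph declares irrelevant. Nothing is required of literals that are not accepted.

An *assertion* is a pair of rules B ⇝ C and A∧B ⇝ C, on arbitrary formulas. A *completion* of K is a finite set of assertions, consistent with K, such that the least model of the enlarged set of rules respects G(K). Let h(K) be the least number of levels of a model of K that respects G(K), or ∞ if there is none.

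**Proposition 2.1.** K has a completion iff h(K) is finite. In that case the least number m of assertions in a completion satisfies

  (h(K) − 1 − |K|)/2 ≤ m ≤ h(K) − 1.

*Proof.* A completion with m assertions yields a model that respects G(K) and has at most |K|+2m+1 levels, by Fact 4.

Conversely, let κ be a model respecting G(K), with its levels renumbered 0, …, h−1. Let L_j describe the interpretations of rank at least j. For 1 ≤ j < h, add the assertion consisting of True ⇝ ¬L_j and L_{j−1} ⇝ ¬L_j. These hold in κ. In any model κ′ of them, κ′(L_j) > κ′(L_{j−1}), so κ′(L_j) ≥ j and κ′ ≥ κ. Hence κ is the least model. Q.E.D.

### 2.3 Fault Models

Let H be an acyclic subgraph of G containing all its nodes. Give each atom z a positive integer weight w_z and a *default value*, which is a Boolean function of its parents in H. An atom is *faulty* in an interpretation if it differs from its default value. Each set of atoms is the set of faults of exactly one interpretation, obtained by evaluating along H.

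The associated *fault model on G* ranks an interpretation by the total weight of its faulty atoms.

**Proposition 2.2.** A fault model on G respects G. Moreover, an assignment to all the H-parents of an atom plausibly implies the default value of that atom.

*Proof.* Consider the Bayesian network on H in which z is faulty with probability ε^(w_z), whatever the values of its parents. As ε tends to 0, a formula A has probability of order ε^κ(A). This gives the second claim.

Deleting arrows preserves d-separation, and d-separation in a Bayesian network implies conditional independence (Geiger, Verma and Pearl 1990). So for A, B, c as in (Def R) we have P(A∧B∧c)P(B) = P(A∧B)P(B∧c). Comparing orders of magnitude,

  κ(A∧B∧c) + κ(B) = κ(A∧B) + κ(B∧c).  (1)

The same holds with ¬c in place of c. Subtracting the two equalities gives (Def R). Q.E.D.

## 3 RULES BETWEEN LITERALS

For atoms a and z, call a ⇝ z a *positive link* and a ⇝ ¬z a *negative link*. The *classes* of a simple base are the strongly connected components of its graph of positive links. The base is *regular* if the all-false interpretation violates no rule, and no class sends both a positive and a negative link to the same atom.

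**Proposition 3.1.** A consistent simple base becomes regular after some atoms are exchanged with their negations. These atoms can be found in polynomial time.

*Proof.* An interpretation of rank 0 in a model violates no rule. Finding an interpretation that violates no rule is an instance of 2-SAT. Rename the atoms so that the one found is all-false.

Now take any model of the renamed base. By Fact 2, applied around cycles, all atoms of a class have the same rank and the same best interpretations. These cannot satisfy both z and ¬z. Q.E.D.

**Theorem 3.2** (quadratic completion). Every regular base is consistent. Every consistent simple base K, with or without cycles, has a fault model on G(K) with n(n+1)/2 + 1 levels, constructible in polynomial time. In particular, K has a completion with at most n(n+1)/2 assertions.

*Proof.* By Proposition 3.1 it suffices to construct such a model for a regular base.

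List the classes as Q_1, Q_2, … so that positive links between different classes go from higher to lower indices. In each Q_i choose an atom r_i and a spanning tree of positive links directed away from r_i. Let H consist of these trees and of all links, of either sign, from a higher class to a lower one. Then H is acyclic.

Assign the weights 1, …, n so that atoms of higher classes are heavier, and r_i is the lightest atom of Q_i.

The default value of z is false if none of its H-parents is true. Otherwise, consider the highest class containing a true H-parent of z. By regularity, the links from this class to z all have the same sign. The default value is true if this sign is positive, and false if it is negative.

The all-false interpretation has no faults, so it is the only one of rank 0. It violates no rule. Hence every rule whose antecedent is True or a negated atom holds. It remains to check the links.

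Let ω_i be the interpretation whose only fault is r_i. In ω_i all classes above Q_i are false. Hence r_i is true, and the spanning tree makes all of Q_i true.

Let a belong to Q_i. An interpretation making a true must have a fault at a or at an H-ancestor of a, since otherwise all these atoms would be false. That fault lies in Q_i or in a higher class, and r_i is the lightest atom of these classes. Therefore ω_i is the only interpretation best for a.

Consider a link from a to z.

- If z is in Q_i, then z is true in ω_i. The link is positive by regularity, because z also receives a positive link from within its class.
- If z is in a higher class, the link is negative and z is false in ω_i.
- If z is in a lower class, the link belongs to H, and Q_i is the highest class containing a true H-parent of z. Since z is not faulty, its value agrees with the sign of the link.

So all rules hold. The levels are the subset sums of 1, …, n, and Propositions 2.2 and 2.1 give the remaining claims. Q.E.D.

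The formulas L_j of this completion compare a weighted count of faults with a threshold. They are therefore given by circuits of polynomial size.

**Example.** Suppose that birds fly and have legs, penguins are birds that do not fly, and legless birds are birds without legs. Give the atoms *fly*, *legs*, *bird*, *penguin*, *legless* the weights 1 to 5. The model concludes that penguins have legs, that legless birds fly, and that legless penguins neither fly nor have legs.

The quadratic order cannot be improved.

**Theorem 3.3** (quadratic lower bound). For each n ≥ 2 there is a consistent acyclic simple base K with n atoms and 2n−2 rules such that h(K) ≥ ⌊(n+1)²/4⌋. Each of its completions has at least n²/8 − n assertions.

*Proof.* Let m = n−1. The atoms are a_1, …, a_m and d. The rules are

  True ⇝ ¬a_1;  a_{i+1} ⇝ a_i for i < m;
  a_i ⇝ d for even i;  a_i ⇝ ¬d for odd i.

The base is regular, hence consistent. Let κ be a model respecting its graph. Fact 2 gives 0 < κ(a_1) < … < κ(a_m). By Fact 3, True ⇝ ¬a_j for all j, and a_i ⇝ ¬a_j for i < j.

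For j < m, a *j-context* is a conjunction of literals on a_{j+1}, …, a_m that contains ¬a_{j+1}. The only m-context is True. Every j-context E satisfies

  E ⇝ ¬a_1,  E∧a_{i+1} ⇝ a_i,  E∧a_i ⇝ ¬a_{i+1}  (1 ≤ i < j).

Indeed, these hold with True in place of E. If j < m, Fact 1 lets us add ¬a_{j+1} to their antecedents, and (Def R) then lets us add the rest of E. This is because a path from the rest of E to an atom among a_1, …, a_j passes through the childless collider d, or through the non-collider a_{j+1}.

For j ≥ 2 it follows that

  κ(E∧a_j∧¬a_{j−1}) > κ(E∧a_j) > κ(E∧a_{j−1}) > … > κ(E∧a_1) > κ(E).

There are j+1 strict inequalities here. For j = 1 we have just the last one. When j ≥ 3, the formula E∧a_j∧¬a_{j−1} is a (j−2)-context. So the chains for j = m, m−2, … can be joined into one.

The total number of strict inequalities is n + (n−2) + … + 3 for odd n, and n + (n−2) + … + 4 + 1 for even n. In both cases it equals ⌊(n+1)²/4⌋ − 1. Proposition 2.1 gives the bound on assertions. Q.E.D.

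**Remark.** The use of compound formulas in Theorem 3.2 is essential. Take the base b ⇝ l_i for i = 1, …, m, and a completion all of whose rules have a conjunction of literals as antecedent and a literal as consequent. Let ω_F make b true and exactly the l_i with i ∈ F false. By (Def R), removing an element from F lowers the rank of ω_F.

For nonempty F, Fact 4 gives a rule violated by ω_F all of whose violators have rank at least that of ω_F. The conjunction describing these violators must contain ¬l_i exactly for i ∈ F. Hence the completed base has at least 2^m − 1 rules.

## 4 TWO LITERALS IN THE ANTECEDENT

A consistent base need not have a completion. Consider

  True ⇝ ¬x,  y ⇝ c,  y∧¬x ⇝ ¬c.

It has a model giving the ranks 0, 1, 2 to ¬x∧¬y, x∧y∧c and ¬x∧y∧¬c respectively, and rank 3 elsewhere. In every model y ⇝ x, since an interpretation best for y and satisfying ¬x would satisfy both c and ¬c. But the empty set d-separates x from y, so (Def R) demands y ⇝ ¬x.

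Here the last two rules constrain x and y without connecting them in the sense of d-separation. We first turn this into a general device.

### 4.1 Encoding Comparisons

A *comparison* is a condition κ(W) < κ(D), where W is a conjunction of literals and D is any formula. A rule W ⇝ C is the special case D = W∧¬C.

**Proposition 4.1.** Let G₀ be an acyclic graph on a set X of atoms, and let a list of comparisons over X be given. One can construct in polynomial time an acyclic base K, with linearly many atoms and rules, such that:

1. if a model of K respects G(K), its marginal on X respects G₀ and satisfies the comparisons;
2. if a fault model on G₀ satisfies the comparisons, K has a fault model on G(K).

*Proof.* We introduce three kinds of new atoms.

- For each arrow x → y of G₀, take a private atom o and the rule o∧x ⇝ y.
- For each comparison, take a circuit with inputs in X and gates of at most two inputs. It has a gate δ computing D and another gate z computing W∨D. Each gate is a new atom, and each line of its truth table is a rule.
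- For each literal l that occurs in W or equals ¬δ, take a new childless atom c and the rules z ⇝ c and z∧¬l ⇝ ¬c.

The resulting graph is acyclic and induces G₀ on X.

*Claim 1.* A private atom has only one neighbour, so it lies on no path between atoms of X. A path between atoms of X that uses other new atoms has a collider among them, and this collider has no descendant in X. Hence d-separation in G₀ implies d-separation in G(K), and the marginal respects G₀.

Fix an assignment to X. In every interpretation best for it, all gates have their correct values. This follows by induction along the circuit: the appropriate truth-table rule extends by (Def R) to the context consisting of X and the earlier gates, and Fact 1 applies. Consequently κ(D) ≥ κ(z∧δ).

As in the example above, the rules for c force z ⇝ l. Thus z ⇝ W and z ⇝ ¬δ, which gives

  κ(D) ≥ κ(z∧δ) > κ(z) ≥ κ(W).

*Claim 2.* Extend the given fault model κ₀ as follows. Private atoms are false by default. An atom y of X is true by default if one of its private parents is true, and otherwise keeps its old default value. The default value of a gate is given by its truth table, and that of c is the truth value of l. Every new atom receives a weight M larger than all ranks of κ₀.

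The truth-table rules and the rules z∧¬l ⇝ ¬c hold by Proposition 2.2.

In an interpretation best for o∧x, the atom y is not faulty: removing its fault would lower the rank without changing o or x. So o∧x ⇝ y holds.

Finally κ(z) ≤ κ₀(W) < M. An interpretation best for z therefore has no fault at a new atom, and its restriction to X is best for W∨D in κ₀. Since κ₀(W) < κ₀(D), it satisfies W∧¬D. Hence it satisfies l and c, and z ⇝ c holds. Q.E.D.

### 4.2 Existence of a Completion

**Theorem 4.2** (complexity of completion). Deciding whether a base with at most two literals per antecedent has a completion is NEXPTIME-complete. Hardness holds for acyclic bases.

*Proof.* For membership, guess a table of 2^n ranks, each below 2^n. The rules and all instances of (Def R) can be checked in exponential time.

For hardness we use dependency quantified Boolean formulas. An instance consists of a formula φ(x_1, …, x_m, y_1, …, y_r) and subsets S_1, …, S_r of the x-atoms. It is *true* if there are Boolean functions f_i of the atoms in S_i such that φ(x, f(x)) holds for every x. Deciding truth is NEXPTIME-complete (Peterson, Reif and Azhar 2001).

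Let G₀ have as roots the x-atoms and new atoms g_i, e_i for i = 1, …, r. Its other nodes are the y_i, and the parents of y_i are S_i ∪ {g_i, e_i}. We intend g_i as a switch that overrides y_i with the value e_i. Let W be the conjunction of all roots, and let

  D = ⋁_i (g_i ∧ ¬(y_i ↔ e_i)) ∨ (¬g_1 ∧ … ∧ ¬g_r ∧ ¬φ).

Impose True ⇝ ¬ρ for each root ρ, together with κ(W) < κ(D). Let K be the base given by Proposition 4.1.

Suppose the instance is true. Make each root false by default, with weight 1. Let the default value of y_i be e_i when g_i is true, and f_i(S_i) otherwise. Give y_i a weight larger than the number of roots. Then κ(W) is the number of roots, while D requires some y_i to be faulty. All comparisons hold, so K has a completion.

Conversely, suppose K has a completion. Then some ranking κ respects G₀ and satisfies the comparisons. The empty set d-separates each root from the others. So, by (Def R), switching a root off lowers the rank of an assignment to the roots. Every such assignment therefore has rank at most κ(W).

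Fix values x and v for the x-atoms and y-atoms. Take the root assignment with these x-values, all g_i true, and e = v. An interpretation best for it has rank less than κ(D), so it falsifies D and satisfies y = v. Hence

  κ(x ∧ (y = v)) < κ(D) for all x and v.  (2)

For each assignment s to S_i, choose an interpretation best for s, and let f_i(s) be its value of y_i. Every interpretation best for s ∧ (y_i = f_i(s)) is then best for s. As s ⇝ ¬g_i by (Def R), we obtain

  s ∧ (y_i = f_i(s)) ⇝ ¬g_i.

The set S_i ∪ {y_i} d-separates g_i from the remaining x-atoms and y-atoms. Indeed, any path to them begins with g_i → y_i and continues through a non-collider in S_i. Applying (Def R) gives

  x ∧ (y = f(x)) ⇝ ¬g_i for all x and i.

An interpretation best for x ∧ (y = f(x)) thus makes every g_i false. By (2) it also falsifies D. So it satisfies φ, and the instance is true. Q.E.D.

### 4.3 Size of a Completion

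Let Γ_k be the acyclic graph with nodes t_0 and t_i, u_i, v_i for 1 ≤ i ≤ k, and arrows

  t_i → u_i → v_i → t_{i−1},  t_i → t_{i−1}.

No two children of a node are adjacent. Given a truth assignment, call a node *ready* if it is true while all its neighbours, and all other neighbours of its children, are false. *Firing* a ready node means switching its children on, one at a time, and then switching the node off.

**Proposition 4.3.** Starting with only t_k true, one can perform at least 2^k successive firings of ready nodes.

*Proof.* Suppose t_i is true and all other true nodes are among the u_j with j > i. We describe a sequence of at least 2^i firings whose net effect is to switch t_i off.

For i = 0, fire t_0. For i > 0, fire t_i, run the sequence for i−1, fire u_i, fire v_i, and run the sequence for i−1 again.

When t_i, u_i or v_i is fired, the only other true nodes are among the u_j with j > i. None of these is adjacent to the fired node or to one of its children. So the fired node is ready. Q.E.D.

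**Theorem 4.4** (exponential completion). For each k ≥ 1 there is an acyclic base K, with O(k) atoms and rules and at most two literals per antecedent, such that 2^k ≤ h(K) < ∞. It has a completion, and every completion has at least 2^(k−1) − O(k) assertions.

*Proof.* On Γ_k, let the default value of a node be the disjunction of its parents. List the nodes with children before parents, and give the j-th node weight 2^j. In this fault model, changing the value of a faulty node z always lowers the rank. It saves w_z and can create faults only at children of z, whose total weight is smaller.

For each node z and each assignment B to its blanket, this model therefore satisfies the rule saying that B plausibly implies the default value of z. Blankets have at most five nodes, so there are O(k) such rules. Encode them by Proposition 4.1. The resulting base K has a completion.

Take a model of K that respects G(K), and consider its marginal on Γ_k. By (Def R), each of the above rules extends from the blanket to every assignment of the other nodes. Thus changing the value of a faulty node strictly lowers the marginal rank. Every step of a firing is such a change. Proposition 4.3 now gives at least 2^k levels, and Proposition 2.1 bounds the number of assertions. Q.E.D.

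## 5 FORGETTING THE ARROWS

We return to simple bases, but read the graph as an undirected one. In this section, (Def R), completions and h(K) refer to ordinary separation: every path from A to c must meet an atom of B. Proposition 2.1 is unchanged.

The following observation is the usual construction of a c-representation (Kern-Isberner 2001).

**Proposition 5.1.** Every consistent simple base has a completion under undirected separation.

*Proof.* List the rules by nondecreasing rank of their antecedents in the least model. Give the j-th rule weight 2^j, and rank interpretations by the total weight of the rules they violate.

In the least model, an interpretation best for the antecedent of the j-th rule violates only earlier rules. Its new rank is below 2^j, whereas every violator of that rule has new rank at least 2^j. So the new ranking is a model.

Each summand involves one atom or two adjacent atoms. Once the atoms of B are fixed, the sum splits into a part involving c and a part involving A, on disjoint sets of atoms. This gives (1), and hence (Def R). Q.E.D.

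The exponentially many levels of such constructions cannot in general be avoided.

**Theorem 5.2** (exponential completion without arrows). For each k ≥ 1 there is a consistent simple base K, with 12k+4 atoms, O(k) rules and a graph of bounded degree, such that h(K) ≥ 2^k under undirected separation. Every completion then has at least 2^(k−1) − O(k) assertions.

*Proof.* Call the nodes of Γ_k *core atoms*. Children are always taken in Γ_k. For each core atom a, add three *helpers* a′, a″ and a°. We introduce the rules in three stages.

(i) For each core atom a, take

  a ⇝ a′,  a′ ⇝ a,  a′ ⇝ a″,  a″ ⇝ a°,  a′ ⇝ ¬a°,

and, for each child c of a, take a ⇝ c and a° ⇝ c.

(ii) Add a′ ⇝ ¬z for each core atom z ≠ a adjacent to a child of a. Add a° ⇝ ¬z for each core atom z that is adjacent to a and is not a child of a.

(iii) Add a′ ⇝ ¬z for each helper z that is adjacent, after stage (ii), to a child of a. Add a° ⇝ ¬z for each helper z that is adjacent, after stage (ii), to a.

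Stage (iii) only joins helpers, so it changes the neighbourhood of no core atom. Since children of a are not adjacent to each other, a′ is adjacent to none of them. Also a° is not adjacent to a, and a″ is adjacent to no core atom. In particular no rule links an atom to itself. Every edge joins atoms attached to core atoms at bounded distance in Γ_k, so degrees are bounded and there are O(k) rules.

The classes are the pairs {a, a′} and singletons. The class {a, a′} sends positive links to a, a′, a″ and the children of a. By the preceding paragraph it sends no negative link to any of these. The atom a° sends positive links only to children of a, and negative links only to other atoms. The atom a″ sends no negative link. The all-false interpretation violates no rule, so K is regular and hence consistent.

Let κ be a model that respects the undirected graph. We check that both kinds of step in a firing lower the rank.

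*Switching on a child.* By Fact 2, a and a′ have the same best interpretations. For a child c of a, these make c true and all neighbours of c other than a false. Let B say that a is the only true neighbour of c. Fact 1 gives B ⇝ c. The neighbours of c separate it from all remaining atoms. So, by (Def R), switching c on lowers the rank of any interpretation satisfying B∧¬c.

*Switching off a.* The atoms a′ and a″ disagree about a°, so Fact 2 gives

  κ(a) = κ(a′) > κ(a″) ≥ κ(a°).

Let B′ say that the children of a are true and its other neighbours are false. The rules give a° ⇝ B′. Hence κ(B′) ≤ κ(a°) < κ(a), and B′ ⇝ ¬a by Fact 3. By (Def R), switching a off lowers the rank of any interpretation satisfying B′∧a.

Now perform the firings of Proposition 4.3 with all helpers kept false. Each step is of one of these two kinds, so κ has at least 2^k levels. Proposition 2.1 bounds the number of assertions. Q.E.D.

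## 6 COMPARATIVE DISCUSSION

The results for consistent bases are summarized below. The last column gives the worst case among bases on n atoms that have a completion. The exponential upper bounds follow from Proposition 2.1, since there are only 2^n interpretations.

| Antecedents | Separation | Existence of a completion | Assertions needed |
|---|---|---|---|
| at most one literal | d-separation | always | Θ(n²) |
| at most two literals | d-separation | NEXPTIME-complete | 2^Θ(n) |
| at most one literal | undirected | always | 2^Θ(n) |

The first and third lines concern the same bases. Those of Theorem 5.2 need exponentially many levels under undirected separation, and only quadratically many under d-separation. Conversely, cycles are harmless in the first line, while acyclicity does not help in the second.

The bounds on levels do not depend on the exact strength of the independence notion. The lower bounds use only (Def R), which says that accepted literals remain accepted. The models we construct satisfy the numerical identity (1), that is, conditional independence for product-based conditioning. So the bounds on levels, and NEXPTIME-hardness, hold for every requirement between the two. In particular it is NEXPTIME-hard to decide whether an acyclic base has a model that decomposes additively along its graph into conditional rankings, as required by Goldszmidt and Pearl (1996).

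Theorem 3.2 provides one completion among many. It may settle an ambiguous conflict by the chosen order of the classes, and it need not retain every conclusion of the least model of the original base.

## 7 CONCLUSION

For rules between literals read by d-separation, the programme of adding weak independence assertions can always be finished. It preserves consistency, tolerates cycles, and needs only a quadratic number of plausibility levels. Allowing a second literal in antecedents, or dropping the directions of the arrows, makes exponentially many levels necessary in the worst case.

Two points remain open. The worst-case number of levels for simple bases is known only to lie between n²/4 and n(n+1)/2 + 1. Also, the bases of Theorem 5.2 contain cycles of positive links, and we do not know whether acyclic simple bases can need exponentially many levels under undirected separation.
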